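# Density-One Stationarity of Muon and SGD at the Statistical Rate, without Smoothness or Bounded Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Tan showed that practical Muon has no pointwise polynomial gradient rate on smooth lower-bounded objectives, and proved the rate $t^{-1/8+\delta}$ outside a set of iterations of density zero. We determine the best density-one exponent for tame objectives, meaning those definable in an o-minimal structure. It equals $1/2$. With a predetermined self-similar learning rate, SGD, momentum SGD, and Muon with a growing stabilizer reach Goldstein stationarity $t^{-1/2+\delta}$ at radius $t^{-1/\delta}$ at almost every iteration. The objective may be Lipschitz and nonsmooth, or smooth, and the iterates may escape to infinity. The guarantee is uniform over each definable family. No algorithm improves the exponent, and SGD with nonincreasing learning rates cannot exceed $1/4$. For Muon with a fixed stabilizer on smooth tame objectives, we prove full-sequence convergence and the rate $t^{-1/3+\delta}$. The main tool is a scale-free dissipation inequality: noise at learning rate $\eta$ cannot raise a tame objective by much more than $\eta$ over any polynomial time horizon.

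## 1 Introduction

Muon [Jor24] applies a few Newton–Schulz (NS) steps to a normalized momentum matrix. Most of its nonconvex theory controls an average or a best iterate. Li and Tan [LT26] studied the current iterate instead. They proved that its gradient tends to zero, and gave an example in which the iterates drift to infinity through sparse gradient peaks that exclude every pointwise polynomial rate. They therefore studied *density-one rates*, which may fail on a vanishing fraction of iterations. With a positive stabilizer their exponent approaches $1/8$.

How fast can almost all iterates become stationary? For general smooth objectives, the minimax rate after $T$ stochastic gradients is $T^{-1/4}$ [ACD+23]. The hard instances become more complicated as $T$ grows, whereas a network architecture and its loss are described by one finite formula. Definability in an o-minimal structure expresses this finiteness. We ask what it is worth when, as in [LT26], nothing confines the iterates.

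The unbounded case has a specific difficulty. If the infimum is approached at infinity, reaching a gradient of size $T^{-1/2}$ can require a cumulative learning rate close to $T$. Many steps must then have nearly constant size, and the usual descent lemma allows the loss to grow by $\sum_t\eta_t^2$, which is itself close to $T$. Without smoothness there is no descent lemma at all. We show that this accumulation does not occur on tame objectives. The density-one criterion then lets us confine the large steps to a vanishing fraction of the run.

**Contributions.**

- **The optimal exponent.** Theorem 4.2 gives the density-one rate $t^{-1/2+\delta}$ at fixed momentum and batch size. It allows nonsmooth objectives and unbounded iterates, and its constants are uniform over a definable family. Proposition 4.1 shows that the exponent is optimal.
- **Muon with a fixed stabilizer.** For the update of [LT26] on smooth tame objectives, Theorem 5.1 raises the exponent from $1/8$ to $1/3$ and retains full-sequence convergence.
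- **A dissipation inequality under noise.** Theorem 4.4 holds pathwise, at every time scale, and in every o-minimal structure. Its constant involves no Łojasiewicz exponent, curvature bound, or diameter.

**Table 1.** Stochastic stationarity rates. Here $r$ is the Goldstein radius and $\delta>0$ is arbitrary.

| Work | Method | Objective | Criterion | Rate |
|---|---|---|---|---|
| [ACD+23] | Any | Smooth | Lower bound | $T^{-1/4}$ |
| [CMO23] | Online conversion | Lipschitz | Selected point | $(rT)^{-1/3}$ |
| [AZ18] | Regularized SGD | Smooth convex | Selected point | $\tilde O(T^{-1/2})$ |
| [PWY26] | Muon | Smooth | Average | $T^{-1/4}$ |
| [LT26] | Muon, fixed $\varepsilon>0$ | Smooth | Density one | $t^{-1/8+\delta}$ |
| **This work** | Muon, fixed $\varepsilon>0$ | Smooth, tame | Density one | $t^{-1/3+\delta}$ |
| **This work** | SGD; Muon, growing $\varepsilon$ | Lipschitz or smooth, tame | Density one | $t^{-1/2+\delta}$, $r=t^{-1/\delta}$ |

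The results have three limitations. We assume bounded noise moments of all orders, while [LT26] needs only two. Our constants come from compactness, are not explicit, and depend on the dimension and the family. Finally, the proofs use NS in its nearly linear regime, so they do not show that orthogonalization improves on SGD.

Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 state the results and outline the arguments. The appendices contain the complete proofs.

## 2 Related Work

**Muon and density-one rates.** Our starting point is [LT26]. Peng, Wang, and Yu [PWY26] obtain average-gradient bounds for the practical update. Do, Dereich, and Jentzen [DDJ26] show that fixed momentum and a fixed stabilizer can leave a persistent bias, which is why each of our theorems lets one of the two vary. Vernimmen and Glineur [VG26] obtain density-one acceleration for deterministic convex problems by repeating the endpoints of accelerated runs. In our setting the good iterations are not known in advance.

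**Stochastic complexity.** Rates near $T^{-1/2}$ for gradients are known under convexity [AZ18]. For Lipschitz nonconvex objectives, finite-time Goldstein stationarity was studied in [ZLJ+20], and the optimal general rate is $(rT)^{-1/3}$ [CMO23]. Theorem 4.2 improves the dependence on $T$ and almost removes the dependence on $r$, at the price of definability.

**Tame optimization.** Kurdyka [Kur98] bounded the length of bounded definable gradient trajectories. Asymptotic stationarity of bounded stochastic subgradient sequences is proved in [DDKL20, BP21], and rates governed by a Łojasiewicz exponent appear in [Tad15]. The closest techniques are those of Lai and Song [LS25] and Chzhen and Schechtman [CS26], who analyze subgradient sequences through Lipschitz stratifications [Mos85]. Such stratifications need not exist outside polynomially bounded structures [NV16]. We use Hölder vector fields instead, obtained from the selection theorem of Fefferman and Shvartsman [FS18], and integrate them as in Young [You36]. Choosing counterexamples definably along a curve is a standard device of stratification theory; see [Loi98].

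**Nonmonotone schedules.** Our learning rates follow a ruler pattern, as do the restart schedule of [LSZ93] and the silver step sizes of [AP25]. They can also be viewed as nested warm restarts [LH17].

## 3 Preliminaries

### 3.1 Problem Setup and Muon Update

We identify the matrix parameter $W$ with a vector in $\mathbb R^d$ and use the Frobenius norm. *Definable* refers to a fixed o-minimal expansion of the real field [vdD98]. Functions built from polynomials, maxima, exponentials, and logarithms are definable in one such structure. In a *definable family*, the graphs depend definably on finitely many real parameters. One example is a fixed architecture on all data sets of a fixed size.

**Assumption 3.1 (Tame objective).** The function $F:\mathbb R^d\to[0,\infty)$ is locally Lipschitz, and $\mathcal G$ is a conservative field for it. That is, $\mathcal G$ is locally bounded, has a closed graph and nonempty values, and satisfies
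$$\tfrac{d}{ds}F(x(s))=\langle g,\dot x(s)\rangle\qquad\text{for all }g\in\mathcal G(x(s))$$
at almost every time along every absolutely continuous curve. The pair $(F,\mathcal G)$ belongs to a definable family.

Gradients, Clarke subdifferentials, and the fields computed by backpropagation qualify [DDKL20, BP21]. We measure stationarity by
$$\operatorname{stat}_r(W)=\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{\|W'-W\|\le r}\mathcal G(W')\Big).$$
If $F$ is $L$-smooth and $\mathcal G=\nabla F$, then $\|\nabla F(W)\|\le\operatorname{stat}_r(W)+Lr$.

**Assumption 3.2 (Noise).** The oracle returns $G_t=g_t+\zeta_t$. Here $g_t\in\mathcal G(W_t)$ is predictable, $(\zeta_t)$ is a martingale difference sequence, and $\sup_t\mathbb E\|\zeta_t\|^q<\infty$ for every $q$.

The momentum and the NS input are
$$M_t=\beta_tM_{t-1}+(1-\beta_t)G_t,\qquad N_t=\theta_tM_t+(1-\theta_t)G_t .$$
For $\varepsilon>0$, let $\Phi_\varepsilon(N)=Z_J$, where $a=3.4445$ and
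$$Z_0=\frac{N}{\|N\|+\varepsilon},\qquad Z_{j+1}=aZ_j-4.7750\,Z_jZ_j^\top Z_j+2.0315\,(Z_jZ_j^\top)^2Z_j .$$
Following [LT26], we write $y_t=o_{\rm dens}(t^{-\nu})$ if $\{t:y_t>ct^{-\nu}\}$ has natural density zero for every $c>0$.

### 3.2 Properties of the Finite Newton–Schulz Map

There are positive constants $\ell_J,u_J,C_J$ such that
$$\|\Phi_\varepsilon(N)\|\le \frac{u_J\|N\|}{\|N\|+\varepsilon},\qquad \langle N,\Phi_\varepsilon(N)\rangle\ge\frac{\ell_J\|N\|^2}{\|N\|+\varepsilon},\qquad \Big\|\Phi_\varepsilon(N)-\frac{a^J}{\varepsilon}N\Big\|\le \frac{C_J\|N\|^2}{\varepsilon^2}.\tag{3.1}$$
The first two bounds are from [LT26, Lemma 3.2]. The third follows from $Z_J=a^JZ_0+O(\|Z_0\|^3)$, $\|Z_0\|\le\min\{1,\|N\|/\varepsilon\}$, and $\|Z_0-N/\varepsilon\|\le\|N\|^2/\varepsilon^2$.

### 3.3 Self-Similar Schedules

For $\rho\ge4$, define words of positive numbers by
$$\mathcal W_0=(1),\qquad \mathcal W_{j+1}=\big(\mathcal W_j,\ (\rho-2)\rho^j,\ \mathcal W_j\big).$$
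The word $\mathcal W_j$ has $2^{j+1}-1$ entries, with sum $\rho^j$. Each entry will prescribe a *block* of $n$ iterations whose learning rate is proportional to that entry.

We call $s_t=\sum_{i<t}\eta_i$ the *flow time*. In flow time, the subwords of $\mathcal W_k$ form a Cantor tree. Each *node* is an interval whose two children are its end subintervals of relative length $1/\rho$. The largest learning rate in a node $I$ is at most $|I|/n$. The nodes of depth $k-j$ contain equally many iterations, and together they contain at least a fraction $1-2^{-j-1}$ of the iterations of $\mathcal W_k$.

## 4 Density-One Rates at the Statistical Limit

We begin with two obstructions. Both occur for smooth semialgebraic functions of one variable.

**Proposition 4.1 (Two barriers).**

1. For every algorithm there is $z\in\mathbb R$ such that, on $F(w)=(w-z)^2/2$ with standard Gaussian noise, the rate $|F'(w_t)|=o_{\rm dens}(t^{-1/2})$ fails with positive probability.
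2. For every nonincreasing positive sequence $(\eta_t)$ and every $\nu>1/4$, there is a smooth, nonnegative, semialgebraic objective with Lipschitz gradient on which SGD fails, with positive probability, to achieve $|F'(w_t)|=o_{\rm dens}(t^{-\nu})$. The noise is Gaussian or zero.

A self-similar schedule passes the second barrier and reaches the first. Fix an integer $b\ge4$, a momentum $\beta\in[0,1)$, and $\theta\in[0,1]$. The run consists of epochs $k=k_1,k_1+1,\dots$. In epoch $k$, put
$$U=2^k,\qquad n=U^b,\qquad\rho=2^{b^2}.$$
Replace each entry $c$ of $\mathcal W_k$ by $n$ iterations with $\eta_t=c\,U^{-1}\rho^{-k}$, and update
$$W_{t+1}=W_t-\eta_t\Psi_t(N_t).\tag{4.1}$$
Here $\Psi_t$ is either the identity, which gives SGD or momentum SGD, or $a^{-J}\varepsilon\Phi_\varepsilon$ with $\varepsilon=\sqrt n$, which gives Muon with a growing stabilizer.

To treat unbounded runs we use the growth condition
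$$\|g\|^2\le L\,(1+F(W))\qquad\text{for all }W\text{ and }g\in\mathcal G(W).\tag{4.2}$$
It holds for bounded fields, and for every nonnegative objective with Lipschitz gradient.

**Theorem 4.2 (The statistical rate).** Suppose Assumptions 3.1 and 3.2 hold. Fix the definable family, the moment bounds, and $b,J,\beta,\theta,L,\Delta$. There are an integer $k_0$ and numbers $\phi_k\to0$, depending only on these data, with the following property.

Suppose that (4.2) holds, $F(W_1)\le\Delta$, $M_0=0$, and $k_1\ge k_0$. With probability at least $1-2^{-k_1}$, in every epoch $k$ all but a fraction $\phi_k$ of the iterates satisfy
$$\operatorname{stat}_{r}(W_t)\le U^{1-b/2},\qquad r=U^{-b(b-1)}.\tag{4.3}$$
On this event,
$$\operatorname{stat}_{t^{2-b}}(W_t)=o_{\rm dens}\big(t^{-1/2+2/b}\big).\tag{4.4}$$

For any $k_1$ and without (4.2), conclusion (4.4) holds almost surely if $\mathcal G$ is bounded. For general $\mathcal G$, it holds almost surely on the event that the iterates are bounded.

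An epoch uses $T<2U^{b+1}$ oracle calls. For large $b$, a single epoch stopped at a uniformly random time therefore ends, with probability tending to one, at a point of accuracy $T^{-1/2+\delta}$ and radius $T^{-1/\delta}$. This holds uniformly over the family. For smooth objectives, (4.4) is a rate for $\|\nabla F(W_t)\|$ itself. Deep networks usually violate (4.2), and for them the clause on bounded iterates applies.

### 4.1 Proof Sketch: Dissipation and Typical Slopes

Probability enters only through bounds on partial sums of the noise. These place the interpolated iterates in the following deterministic class.

**Definition 4.3.** An *$(h,V)$-trajectory* on an interval $I$ consists of a path $x$ and measurable maps $\hat x$ and $g$, with $g(s)\in\mathcal G(\hat x(s))$, such that:

- $x$ is $V$-Lipschitz, $F\circ x$ is $V^2$-Lipschitz, and $\|g(s)\|\le V$;
- $\|\hat x(s)-x(s)\|\le Vh$ and $|F(\hat x(s))-F(x(s))|\le V^2h$;
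- $w(s)=x(s)+\int^s g$ satisfies $\|w(s')-w(s)\|\le V\sqrt{h|s'-s|}$.

In applications, $\hat x(s)$ is the current iterate and $w$ collects all errors. Fix $\gamma\in(0,1/2]$ and define
$$\Theta(\tau)=V^2h\,(\tau/h)^\gamma,\qquad \mathcal D(s,s')=F(x(s'))-F(x(s))+\frac{\|x(s')-x(s)\|^2}{2(s'-s)} .$$

**Theorem 4.4 (Dissipation under noise).** For each definable family and each $\gamma$, there is a constant $C$ such that every $(h,V)$-trajectory satisfies
$$\mathcal D(s,s')\le C\,\Theta(s'-s)\qquad\text{for all }s<s'.$$

For smooth objectives, the descent lemma gives an error that is linear in $s'-s$. Here the exponent $\gamma$ can be arbitrarily small. The proof rescales a hypothetical sequence of counterexamples. Hölder vector fields force the limit to move as a gradient flow on the strata of a definable partition, and such a flow cannot gain energy.

For a node $I$, let $E(I)$ be the oscillation of $F\circ x$ on $I$. Define its *slope* by $S(I)=\sqrt{E(I)/|I|}$, and write $\Theta(I)=\Theta(|I|)$.

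**Proposition 4.5 (Typical slopes do not grow).** Fix a definable family, $\rho=2^q$ with $q\ge2$, and $\gamma\le1/q$. For all $\iota,\phi>0$ there are $m_0$ and $\chi\in(0,1]$ such that the following holds for $m\ge m_0$.

Suppose the root of a Cantor tree has slope at most $S_*$. Suppose also that on each node $I$ of depth at most $m$, the triple $(x,\hat x,g)$ is an $(h_I,V_I)$-trajectory with
$$\Theta(I)\le\chi E(I)+S_*^2|I| .\tag{4.5}$$
Then at most a fraction $\phi$ of the nodes of depth $m$ have slope greater than $\rho^{\iota m}S_*$.

The reason is a dimension count. At a typical time, each lasting increase of the slope produces a new linearly independent direction of motion, and there are only $d$ such directions.

Finally, the definition gives
$$\|w(s')-w(s)\|\le V\min\{2\tau,\sqrt{h\tau}\}\le2\sqrt{\tau\Theta(\tau)},\qquad \tau=|s'-s|.\tag{4.6}$$
Together with Theorem 4.4, this shows that on any node satisfying (4.5),
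$$\frac{\operatorname{diam}x(I)}{|I|}+\Big\|\frac1{|I|}\int_Ig\Big\|\le C\big(S(I)+S_*\big).\tag{4.7}$$
Thus a short node of small slope consists of nearly stationary iterates. The root has flow length $n/U$ and bounded oscillation, so its slope is about $n^{-1/2}$.

## 5 Density-One Rates with a Fixed Stabilizer

We now keep $\varepsilon>0$ fixed and use the update of [LT26],
$$W_{t+1}=W_t-\eta_t\Phi_\varepsilon(N_t),$$
with $\theta_t\equiv1$ or $\theta_t\equiv\beta_t$. Fix an integer $b\ge2$. In epoch $k\ge1$, put
$$U=2^k,\qquad n=U^{3b},\qquad\rho=2^{2b-2},\qquad 1-\beta_t=\alpha=U^{-b}.$$
The epoch consists of $U$ copies of $\mathcal W_k$, called *cycles*. An entry $c$ prescribes $n$ iterations with $\eta_t=c/n$.

**Theorem 5.1 (Fixed stabilizer).** Let $F$ be definable, bounded below, and $L$-smooth, and suppose Assumption 3.2 holds with $\mathcal G=\nabla F$. From any deterministic initialization, almost surely $F(W_t)$ converges, $\|\nabla F(W_t)\|\to0$, and
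$$\|\nabla F(W_t)\|=o_{\rm dens}\big(t^{-1/3+1/b}\big).$$

No boundedness of the iterates is assumed. For $b>3$, the schedule has $\sum_t\eta_t^2=\infty$. We do not know whether $1/3$ is optimal for a fixed stabilizer.

### 5.1 Proof Sketch: Filtering the Nonlinear Bias

Momentum reduces the noise in $N_t$ to about $\sqrt\alpha$. By (3.1), the nonlinear part of the update then has size about $\alpha+\|g_t\|^2$. The second term is absorbed by the decrease of the objective, and the first sets the level $S_*\approx\alpha$. Theorem 4.4 shows that most cycles have small oscillation, and Proposition 4.5 applies inside each of those cycles.

## Appendix A. Supporting Results: Hölder Vector Fields

We use the following standard facts about definable sets [vdD98]: $C^1$ cell decomposition, definable choice, uniform bounds on the numbers of components and monotonicity intervals in a family, and finiteness of the set of critical values.

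Fix a nonprincipal ultrafilter on the indices $l\in\mathbb N$. "Most $l$" means a set in the ultrafilter, and limits in $l$ are taken along it. We need two further theorems.

**(FS)** [FS18, Theorem 1.1]. Assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. If every set of at most $2^d$ points has a $\Lambda$-Lipschitz selection, then the whole space has a $C_d\Lambda$-Lipschitz selection.

**(MS)** [MS94]. Every type over an o-minimal expansion of the real field is definable. In particular, for a definable set $A$ and any parameters $\omega_l$, the set $\{y:(y,\omega_l)\in A\text{ for most }l\}$ is definable.

Fix a rational $\mu\in(0,1)$ with
$$(1+\gamma)(1+\mu)>2.\tag{A.1}$$
Let $(F_l,\mathcal G_l)$ be a sequence from a definable family. Nonnegativity of $F_l$ is not used in Appendices A and B. Put
$$\Omega_l=\{x:\|x\|\le10,\ |F_l(x)|\le10\},\qquad\mathcal B=\{(\xi,\pi)\in\mathbb R^d\times\mathbb R:\|\xi\|<10,\ |\pi|<10\}.$$

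**Lemma A.1.** The set $\mathcal B$ is a finite disjoint union of definable $C^1$ submanifolds, called *strata*, with the following property. Let $z=(\xi,\pi)$ lie in a stratum $\Sigma$, and let $(e,f)\in T_z\Sigma$. Then there is $\Lambda<\infty$ such that, for most $l$, some map $v_l:\Omega_l\to\mathbb R^d$ satisfies
$$\begin{aligned}\|v_l(x)-v_l(x')\|&\le\Lambda\|x-x'\|^\mu,\\ \|v_l(x)-e\|&\le\Lambda\|x-\xi\|^\mu,\\ |\langle g,v_l(x)\rangle-f|&\le\Lambda|F_l(x)-\pi|^\mu\end{aligned}\tag{A.2}$$
for all $x,x'\in\Omega_l$ and $g\in\mathcal G_l(x)$.

*Proof.* Call $(e,f)$ *$(\Lambda,l)$-liftable at $z$* if (A.2) can be satisfied on every $2^d$-tuple of points of $\Omega_l$. This is a definable condition. At each $x$, the last two constraints in (A.2) define a compact convex set. By (FS) for the metric $\|x-x'\|^\mu$, liftability gives (A.2) on all of $\Omega_l$, with a larger constant.

Let $\mathcal T_z$ be the set of vectors that, for some $\Lambda$, are $(\Lambda,l)$-liftable at $z$ for most $l$. It is a linear subspace. By (MS), it depends definably on $z$. It remains to find strata with $T_z\Sigma\subset\mathcal T_z$.

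*Curves.* Let $z(y)=(\xi(y),\pi(y))$ be a definable $C^1$ curve in $\mathcal B$. We claim that $z'(y)\in\mathcal T_{z(y)}$ for all but finitely many $y$. Otherwise this fails throughout an interval $Y$.

Let $Y_{\Lambda,l}\subset Y$ be the set where $z'(y)$ is not $(\Lambda,l)$-liftable. It has at most $K$ components, with $K$ independent of $\Lambda$ and $l$. Choose $K+1$ equally spaced points of $Y$. For every $\Lambda$, there is an $l$ for which all of them lie in $Y_{\Lambda,l}$. That set then contains an interval $Y'$ whose length is bounded below independently of $\Lambda$.

On $Y'$, choose definably a tuple $x^1(y),\dots,x^{2^d}(y)\in\Omega_l$ on which (A.2) cannot be satisfied. The choice can be made within one definable family as $\Lambda$ and $l$ vary. Let $u(y)$ range over the coordinates of
$$x^i-x^j,\qquad x^i-\xi,\qquad F_l(x^i)-\pi .$$
The functions $|u|^{1-\mu}$ are uniformly bounded and have a bounded number of monotonicity intervals. Hence the integrals of their absolute derivatives are uniformly bounded. Moreover, $u'=0$ almost everywhere on $\{u=0\}$.

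It follows that on a subset of $Y'$ of positive measure, $|u'|\le C|u|^\mu$ for all these $u$, with $C$ independent of $\Lambda$. Choose a point of this subset at which the chain rule holds for every curve $x^i$. There, the velocities $(x^i)'(y)$ satisfy (A.2) on the tuple, with a constant independent of $\Lambda$. For large $\Lambda$ this contradicts the choice of the tuple.

*Strata.* Decompose a definable subset of $\mathcal B$ into $C^1$ cells, and parametrize each cell of positive dimension by a map $z(y)$ on an open set. The definable set where $\partial_iz(y)\notin\mathcal T_{z(y)}$ meets every line in direction $i$ in a finite set. It therefore has lower dimension, and so does its closure. Remove these closures. What remains of the cell is a stratum, and the removed part is handled by induction on dimension. ∎

## Appendix B. Proofs of the Dissipation and Slope Estimates

For a trajectory on $[s_0,s_0+\lambda]$ and $r>0$, define
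$$\tilde x(s)=\frac{x(s_0+\lambda s)-x(s_0)}r,\qquad\tilde F(y)=\frac\lambda{r^2}\big(F(x(s_0)+ry)-F(x(s_0))\big),$$
and $\tilde{\mathcal G}(y)=(\lambda/r)\,\mathcal G(x(s_0)+ry)$. This gives an $(h/\lambda,V\lambda/r)$-trajectory on $[0,1]$. The quantities $\mathcal D$, $E$, and $\Theta$ are all multiplied by $\lambda/r^2$. The rescaled pairs again form a definable family.

### B.1 A Young-Type Estimate

**Lemma B.1.** Consider an $(h,V)$-trajectory on $I$, with $\lambda=|I|\ge h$. Suppose that $\mathcal D(s,s')\le A((s'-s)/\lambda)^\gamma$ on $I$, where $A\ge0$. Let $v$ be $\mu$-Hölder with constant $\Lambda$ on $x(I)\cup\hat x(I)$. Then, for all $s<s'$ and $s_0$ in $I$,
$$\Big|\langle v(x(s_0)),x(s')-x(s)\rangle+\int_s^{s'}\langle v(\hat x),g\rangle\Big|\le2\|v(x(s_0))\|\sqrt{\lambda\Theta(I)}+C\Lambda Q^{(1+\mu)/2},$$
where $Q=\lambda\,(E(I)+A+\Theta(I))$ and $C$ depends only on $\gamma$ and $\mu$.

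*Proof.* Put $y=x-w$, so that $\dot y=-g$. Divide $[s,s']$ into $2^j$ equal pieces. Summing the hypothesis over these pieces, and using (4.6), gives
$$\sum_i\big(\|\Delta_ix\|^2+\|\Delta_iw\|^2\big)\le CQ\,2^{-j\gamma}.$$
The left Riemann sums of $\int\langle v(x),dy\rangle$ at levels $j-1$ and $j$ differ by at most
$$C\Lambda\sum_i\big(\|\Delta_ix\|+\|\Delta_iw\|\big)^{1+\mu}\le C\Lambda\,2^{j(1-\mu)/2}\big(Q2^{-j\gamma}\big)^{(1+\mu)/2}.$$
By (A.1), these bounds are summable in $j$. Hence $-\int\langle v(x),g\rangle$ is within $C\Lambda Q^{(1+\mu)/2}$ of $\langle v(x(s)),y(s')-y(s)\rangle$.

Since $(\operatorname{diam}x(I))^2\le2Q$, moving the base point from $s$ to $s_0$ costs the same order. Replacing $y$ by $x$ produces the first term of the stated bound. Finally, replacing $v(x)$ by $v(\hat x)$ in the integral costs at most
$$\Lambda\lambda V(Vh)^\mu=\Lambda(Vh)^{1+\mu}\frac\lambda h\le\Lambda\big(\lambda\Theta(I)\big)^{(1+\mu)/2},$$
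by (A.1) and $\lambda\ge h$. ∎

### B.2 Proof of Theorem 4.4

*Step 1: normalization.* Suppose the theorem fails. Then there are trajectories on compact intervals with
$$A_l:=\sup_{s<s'}\frac{\mathcal D(s,s')}{(s'-s)^\gamma}>l\,V_l^2h_l^{1-\gamma}.$$
The supremum is finite because $\mathcal D(s,s')\le\frac32V^2(s'-s)$.

Restrict to an interval on which the ratio is at least $A_l/2$. Rescale it to $[0,1]$, choosing $r$ so that the rescaled constant satisfies $A_l+\|x_l(1)\|^2=1$. Put $p_l=F_l\circ x_l$. Then $x_l(0)=0$, $p_l(0)=0$, and
$$\mathcal D_l(s,s')\le(s'-s)^\gamma,\qquad\Theta_l(1)\to0,\qquad p_l(1)+\|x_l(1)\|^2\ge\tfrac12 .$$
It follows that $-3/2\le p_l\le1$ and $\|x_l(s')-x_l(s)\|^2\le7|s'-s|$. Also $1\le2\mathcal D_l(0,1)+V_l^2\le4V_l^2$, so $h_l\to0$. The paths $x_l$ and $\hat x_l$ lie in $\Omega_l$ for most $l$.

Let $X$ and $p$ be the pointwise limits of $x_l$ and $p_l$. Put $z(s)=(X(s),p(s))\in\mathcal B$, and take the strata of Lemma A.1.

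*Step 2: first-passage times.* Define
$$H(s)=p(s)+2\langle X(1),X(s)\rangle-\|X(1)\|^2s .$$
Then $H(0)=0$, $H(1)\ge1/2$, and $H(s')-H(s)\le C(s'-s)^\gamma$ for $s<s'$.

For $c\in(0,1/2)$, let $s_c=\inf\{s:H(s)\ge c\}$. The one-sided continuity bound gives $H(s_c)=c$. Thus $c\mapsto s_c$ is strictly increasing, and it has a finite derivative almost everywhere. For all but countably many $c$, there are also $c_i\downarrow c$ such that every $z(s_{c_i})$ lies in the stratum $\Sigma$ containing $z(s_c)$.

Choose $c$ with both properties. Put $\tau_i=s_{c_i}-s_c$, and let $\Delta_i$ denote increments from $s_c$ to $s_{c_i}$. Then
$$0<\tau_i=O(c_i-c).\tag{B.1}$$
Since $\Delta_iH>0$, we have $-C\sqrt{\tau_i}\le\Delta_ip\le\tau_i^\gamma$. The one-sided bound on $p_l$ now shows that its limiting oscillation on $[s_c,s_{c_i}]$ is $O(\tau_i^\gamma)$.

*Step 3: motion along the stratum.* Let $(e,f)\in T_{z(s_c)}\Sigma$. Apply Lemma B.1 on $[s_c,s_{c_i}]$ to the fields (A.2), and take the limit in $l$. This gives
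$$\big|\langle e,\Delta_iX\rangle+f\tau_i\big|=O\big(\tau_i^{1+\gamma\mu}+\tau_i^{(1+\gamma)(1+\mu)/2}\big)=o(\tau_i).\tag{B.2}$$
In particular, $(0,1)$ is not tangent. The tangent space therefore has the form $\{(e,\langle u,e\rangle):e\in\mathcal E\}$ for a subspace $\mathcal E\subset\mathbb R^d$ and some $u\in\mathcal E$.

By (B.2), the projection of $\Delta_iX$ onto $\mathcal E$ is $-\tau_iu+o(\tau_i)$. The points $z(s_{c_i})$ lie in $\Sigma$ and converge to $z(s_c)$, so the chords $\Delta_iz$ are asymptotically tangent. Projection onto $\mathcal E$ is injective on the tangent space. Consequently,
$$\Delta_iz=-\tau_i\,(u,\|u\|^2)+o(\tau_i).$$
It follows that
$$c_i-c=\Delta_iH=-\tau_i\|u+X(1)\|^2+o(\tau_i)\le o(\tau_i),$$
which contradicts (B.1). ∎

### B.3 Slow and Active Descendants

Give the Cantor set of a node its natural probability measure, which splits equally between children. Rescale a node $I$ with $E(I)>0$ so that $|I|=E(I)=1$.

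A descendant $I'$ is *slow* if $S(I')<1$. It is *$R$-active* if there is a map $v$ on $x(I)\cup\hat x(I)$, with supremum norm and $\mu$-Hölder constant at most $R$, such that
$$|\langle v(\hat x(s)),g(s)\rangle|\le R\quad(s\in I),\qquad|\langle v(x(s)),\Delta_{I'}x\rangle|\ge1/R\quad(s\in I').$$
Here $\Delta_{I'}x$ is the increment of $x$ across $I'$.

**Lemma B.2.** For every $\phi>0$ there is an integer $R$ with the following property. If $\Theta(I)\le E(I)/R$, then the slow or $R$-active descendants of depth at most $R$ cover measure at least $1-\phi$.

*Proof.* Otherwise take normalized counterexamples with $R=l$. Then $\Theta_l(1)\to0$. Unit oscillation forces $V_l\ge1$, so $h_l\to0$.

By Theorem 4.4, the paths $x_l$ and $\hat x_l$ lie in $\Omega_l$ for most $l$, and the limit $p$ of $F_l\circ x_l$ is nonincreasing. The oscillation of $F_l\circ x_l$ on a descendant $I'$ tends to the drop $\delta(I')$ of $p$ across it. Let $X$ be the limit of $x_l$, and take the strata of Lemma A.1.

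Disjoint descendants have total drop at most one. Hence those whose drop exceeds $K$ times their measure cover measure at most $1/K$. A descendant has measure $|I'|^{1/q}\le|I'|^\gamma$. Thus, for almost every Cantor point $s_0$,
$$\delta(I')=O(|I'|^\gamma)\qquad\text{over all descendants }I'\ni s_0.\tag{B.3}$$

The last coordinate has finitely many critical values on the strata. If $p(s_0)$ is one of them, then, apart from finitely many $s_0$, the monotone function $p$ is constant near $s_0$. A sufficiently small descendant containing $s_0$ is then slow for most $l$.

If $p(s_0)$ is not a critical value, the tangent space at $(X(s_0),p(s_0))$ contains a vector $(e,1)$. Take the corresponding fields $v_l$. By Lemma B.1, (B.3), and (A.1),
$$\lim_l\ \sup_{s\in I'}\Big|\langle v_l(x_l(s)),\Delta_{I'}x_l\rangle+|I'|\Big|=o(|I'|)$$
as $I'$ shrinks to $s_0$. The other bounds required for activity follow from (A.2). So some descendant containing $s_0$ is $R'$-active for a fixed $R'$ and most $l$.

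Finitely many of the descendants found in these two cases cover measure greater than $1-\phi$. This contradicts the choice of the counterexamples. ∎

### B.4 Proof of Proposition 4.5

Take $R$ from Lemma B.2 with $\phi\iota/2$ in place of $\phi$, and let $\chi\le1/(2R)$. Choose a random Cantor point $s_0$. Let $I_0\supset\dots\supset I_m$ be the nodes containing it, and put $S_j=S(I_j)$. Always $S_{j+1}\le\sqrt\rho\,S_j$.

Call $j\le m-R$ *eligible* if $S_j\ge2RS_*$. By (4.5), Lemma B.2 applies to every eligible node. Call an eligible $j$ *exceptional* if $s_0$ is not covered by the descendants in that lemma. The expected number of exceptional levels is at most $\phi\iota m/2$.

*Last-passage levels.* Suppose that $S_m>\rho^{\iota m}S_*$. For each integer $i\in[0,\iota m]$, let $j(i)$ be the last level with slope at most $\rho^iS_*$. Then
$$\rho^{i-1/2}S_*<S_{j(i)}\le\rho^iS_*,\qquad S_j>S_{j(i)}\quad\text{for }j(i)<j\le m.$$
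These levels are distinct and increase with $i$, and all but $O_R(1)$ of them are eligible. At an eligible one, $s_0$ cannot lie in a slow descendant of depth at most $R$. So each eligible last-passage level is either exceptional or *active*, meaning that $s_0$ lies in an $R$-active descendant.

*Few of these levels are active.* For an active level $j$, let $v_j$ be its normalized field and $I_j'$ its active descendant. Put
$$r_j=\sqrt{|I_j|E(I_j)},\qquad a_j=v_j(x(s_0)),\qquad b_j=\Delta_{I_j'}x/r_j .$$
Then $\|a_j\|\le R$ and $|\langle a_j,b_j\rangle|\ge1/R$. Theorem 4.4 gives $\|b_j\|\le C$.

Let $j<j'$ be two active last-passage levels, and use the normalization of $I_j$. In this normalization,
$$\frac{|I_{j'}|}{r_{j'}}=\frac{S_j}{S_{j'}},\qquad r_{j'}\le\frac{S_j}{S_{j'}},\qquad\sqrt{\frac{\Theta(I_{j'})}{E(I_{j'})}}\le\sqrt\chi+\frac{S_j}{S_{j'}} .$$
Also $\Theta(I_{j'})\le E(I_{j'})\le V^2|I_{j'}|$, so $h\le|I_{j'}|$ for the parameters $(h,V)$ of that node. Apply Lemma B.1 on $I_{j'}$ to the field $v_j$, with $A=C\Theta(I_{j'})$, and divide by $r_{j'}$. We obtain
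$$|\langle a_j,b_{j'}\rangle|\le CR\Big(\sqrt\chi+(S_j/S_{j'})^\mu\Big).\tag{B.4}$$

Suppose there are more than $(d+1)K$ active last-passage levels. Select $d+1$ of them whose indices $i$ differ by at least $K$. The matrix $(\langle a_j,b_{j'}\rangle)$ has entries bounded by $CR$ and diagonal entries of modulus at least $1/R$. By (B.4), its entries above the diagonal are arbitrarily small when $K$ is large and $\chi$ is small, in terms of $R$. Its determinant is then nonzero. This is impossible, because its rank is at most $d$.

Fix such $K$ and $\chi$. For large $m$, the event $S_m>\rho^{\iota m}S_*$ forces at least $\iota m/2$ exceptional levels. By Markov's inequality, it has probability at most $\phi$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 4.1

(1) Draw $z$ from the standard normal law. Before step $t$, its posterior is normal with variance $1/t$. Hence $\mathbb P(|w_t-z|\le t^{-1/2})<0.7$ for every $t$. If the asserted rate held almost surely for every $z$, the Cesàro means of these probabilities would tend to one.

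(2) We may assume $\nu<1/2$. On $F(w)=w^2/2$ with standard Gaussian noise, $w_t$ is Gaussian and its variance obeys $v_{t+1}=(1-\eta_t)^2v_t+\eta_t^2$. If $\eta_t>1/2$ for all $t$, then $v_{t+1}\ge\eta_t/2$. Otherwise choose $t_0$ with $\eta_{t_0}\le1/2$. For $t\ge t_0$,
$$v_{t+1}\ge\sum_{i=t_0}^t\eta_i^2\prod_{j=i+1}^t(1-2\eta_j)\ge\frac{\eta_t}2\Big(1-\prod_{j=t_0}^t(1-2\eta_j)\Big)\ge\eta_{t_0}\eta_t .$$
Therefore $\mathbb P(|w_t|\le t^{-\nu})\le Ct^{-\nu}\eta_T^{-1/2}$ for large $T$ and $T/2\le t\le T$. Either the rate fails on this quadratic, or $\eta_T=O(T^{-2\nu})$.

In the second case, $s_t=O(t^{1-2\nu})$. Take $F(w)=(1+w^2)^{-\iota/2}$ with a small rational $\iota>0$, exact gradients, and $w_1=1$. The iterates increase, and $|F'(w)|\asymp w^{-1-\iota}$ for $w\ge1$. Thus $w_{t+1}^{2+\iota}\le w_t^{2+\iota}+C\eta_t$, and
$$|F'(w_t)|\ge c\,t^{-(1-2\nu)(1+\iota)/(2+\iota)} .$$
Since $\nu>1/4$, the decay exponent on the right is smaller than $\nu$ for small $\iota$. ∎

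### C.2 Proof of Theorem 4.2

*Noise.* For deterministic weights $c_t$, the Burkholder, Minkowski, and Markov inequalities give, for every $q\ge2$,
$$\mathbb P\Big(\Big\|\sum_tc_t\zeta_t\Big\|>U^{1/20}\Big(\sum_tc_t^2\Big)^{1/2}\Big)\le C_qU^{-q/20}.\tag{C.1}$$
The number of iterations through epoch $k$ is polynomial in $U$. For large $k$, a union bound therefore gives, with probability at least $1-U^{-2}$,
$$\|\zeta_t\|\le U^{1/20},\qquad\Big\|\sum_{t=t_1}^{t_2}\eta_t\zeta_t\Big\|\le U^{1/20}\Big(\sum_{t=t_1}^{t_2}\eta_t^2\Big)^{1/2}\tag{C.2}$$
for all indices up to the end of that epoch.

*The iterates form a trajectory.* Let $x$ interpolate the iterates linearly in flow time. On step $t$, put $\hat x=W_t$ and $g=g_t$. Assume for now that $\mathcal G$ is bounded by a constant $\Gamma$ along the interpolated path so far. Then, for large $k$, the norms of $M_t$, $N_t$, and $\Psi_t(N_t)$ are at most $B=CU^{1/20}$. On step $t$,
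$$\dot w=-\zeta_t+\frac{\theta\beta}{1-\beta}(M_t-M_{t-1})+\big(N_t-\Psi_t(N_t)\big).$$

Fix a node $I$ and put $h=|I|/n$. On a subinterval of length $\tau\le h$, the increment of $w$ is at most $CB\tau$. For $h<\tau\le nh$, we bound its parts separately.

- The two incomplete steps contribute at most $CBh$.
- The noise contributes at most $U^{1/20}\sqrt{h\tau}$, by (C.2).
- The momentum term telescopes within each block. The learning rates of the complete blocks, counted once per block, sum to at most $\tau/n$. This term therefore contributes at most $CB(h+\tau/n)$.
- The last term contributes at most $CB^2\tau/\sqrt n$, by (3.1).

Since $\tau/\sqrt n\le\sqrt{h\tau}$, we have an $(h,V)$-trajectory on $I$ with $V=CU^{1/10}$. Take $\gamma=b^{-2}$. Then $n^\gamma\le U^{1/4}$, so
$$\Theta(I)\le CU^{9/20}\,|I|/n .\tag{C.3}$$

*The loss stays bounded.* The root has length $n/U$. By Theorem 4.4 and (C.3), for large $k$ the loss rises by at most $U^{-1/2}$ between any two times of epoch $k$. These bounds are summable over epochs.

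Under (4.2), take $\Gamma=\sqrt{L(\Delta+2)}$ and apply this argument up to the first time that $F(x(s))$ reaches $\Delta+1$. If $k_0$ is large and (C.2) holds in all epochs, that time never occurs. This event has probability at least $1-2^{-k_1}$.

If instead $\mathcal G$ is bounded, or the iterates are bounded, a finite $\Gamma$ exists from the start. By Borel–Cantelli, (C.2) holds in all late epochs almost surely. The loss is again bounded, now with constants that may depend on the sample path.

*Typical nodes.* Put $S_*^2=CU/n$. The root has slope at most $S_*$, and (C.3) implies (4.5). Apply Proposition 4.5 with $m=k-\lfloor\sqrt k\rfloor$ and $\iota=1/(4b^2)$. All but a vanishing fraction of the nodes $I$ of depth $m$ have $S(I)\le U^{1/4}S_*$. These nodes contain all but a vanishing fraction of the epoch. Under (4.2), both fractions are controlled uniformly by the fixed data.

On such a node, (4.7) gives a convex combination of the vectors $g_t$ with norm at most $CU^{3/4-b/2}$. Moreover,
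$$\operatorname{diam}x(I)\le V|I|=n^{1-b}U^{-9/10+o(1)} .$$
This proves (4.3) for large $k$.

Finally, $t\asymp U^{b+1}$ in late epochs, and consecutive epoch lengths have bounded ratio. The exceptional iterations therefore have density zero. Since $(b+1)(b-2)<b(b-1)$ and $(b/2-1)/(b+1)>1/2-2/b$, conclusion (4.4) follows. ∎

## Appendix D. Proofs for Section 5

We prove Theorem 5.1. In epoch $k$ we have $\eta_t\le U^{-2}\alpha$. Each cycle has flow length $U^{2b-2}$, and the first block has flow length one. Let $t_0$ be the first iteration of the epoch. All estimates below are for large $k$. Steps 1–3 refine the tracking argument of [CM20, LT26].

*Step 1: filtered noise.* Define $\bar\zeta_t=\beta\bar\zeta_{t-1}+\alpha\zeta_t$ with $\bar\zeta_{t_0-1}=0$, and put $\nu_t=\theta\bar\zeta_t+(1-\theta)\zeta_t$. The sequence $\nu$ is the convolution of the epoch's noise with a nonnegative kernel. This kernel has sum at most one and entries at most $2\alpha$.

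Set $\sigma=2U^{1/20}\sqrt\alpha$. By (C.1) and Borel–Cantelli, almost surely, in every late epoch,
$$\|\nu_t\|\le\sigma,\qquad\Big\|\sum_{t=t_1}^{t_2}\eta_t\nu_t\Big\|\le U^{1/20}\Big(\sum_{t=t_1}^{t_2}\eta_t^2\Big)^{1/2}.\tag{D.1}$$
In addition, $\|\zeta_t\|\le U^{1/20}$ for all $t$ up to the end of the epoch.

*Step 2: tracking.* Put $\bar M_t=M_t-\bar\zeta_t$ and $e_t=\bar M_t-g_t$. Then
$$N_t=g_t+\theta e_t+\nu_t,\qquad e_{t+1}=\beta(e_t+g_t-g_{t+1}),\qquad\alpha e_t=-\beta(\bar M_t-\bar M_{t-1}).\tag{D.2}$$
Throughout the run, $\|g_{t+1}-g_t\|\le Lu_J\eta_t\le C(1-\beta_{t+1})$. The momentum recursion then gives $\|M_t-g_t\|\le C+\max_{i\le t}\|\zeta_i\|$. Hence $\|e_{t_0}\|\le U^{1/2}$.

Within the epoch, (3.1) gives
$$\|g_{t+1}-g_t\|\le C\eta_t\|N_t\|\le\frac\alpha{4U}\big(\|g_t\|+\|e_t\|+\sigma\big).$$
Consequently $y_t=\|e_t\|-(\|g_t\|+\sigma)/U$ satisfies $y_{t+1}\le(1-\alpha/2)y_t$. It follows that
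$$\|N_t-g_t\|\le\|g_t\|/U+\delta_t,\qquad\delta_t=2\sigma+U^{1/2}(1-\alpha/2)^{t-t_0}.\tag{D.3}$$
After the first block, $\delta_t\le3\sigma$ and $\|e_t\|\le C(\|g_t\|+\sigma)$. Over the first block, $\sum\eta_t\delta_t^2\le C(\sigma^2+1/U)$.

*Step 3: descent.* Interpolate as in Appendix C, and put $\psi(u)=u^2/(u+\varepsilon)$. On step $t$, smoothness and (3.1) give
$$-\frac d{ds}F(x(s))\ge\frac{\|N_t\|}{\|N_t\|+\varepsilon}\Big(\ell_J\|N_t\|-u_J\|N_t-g_t\|-C\eta_t\|N_t\|\Big).$$
Use (D.3), and distinguish whether $\|g_t\|$ exceeds a large multiple of $\delta_t$. In both cases,
$$\frac d{ds}F(x(s))\le-c\,\psi(\|g_t\|)+C\delta_t^2 .\tag{D.4}$$

*Step 4: intervals of small oscillation.* Let $I$ be an interval of the epoch after its first block, with $|I|\ge1$ and $E=E(I)\le U^{-1/2}$. Let $\Gamma$ and $\bar\eta$ be the maxima of $\|g_t\|+\sigma$ and $\eta_t$ over the steps meeting $I$.

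By Step 2, $\|g_t\|+\sigma$ changes by a bounded factor in unit flow time. Integrating (D.4), first over a unit interval containing the maximum and then over any subinterval $I'\subset I$, gives
$$\Gamma^2\le C(E+\sigma^2),\qquad\int_{I'}(\|g\|+\sigma)^2\le C(E+\sigma^2|I'|).\tag{D.5}$$
In particular, $\Gamma^2\le CU^{-1/2}$.

Regard $x$ as a trajectory for $\kappa F$, where $\kappa=a^J/\varepsilon$. This rescaling changes only constants. By (3.1) and (D.2),
$$\dot w=-\kappa\nu_t-\kappa\theta e_t+O\big((\|g_t\|+\sigma)^2\big).$$
Put
$$h=\bar\eta/\alpha+\Gamma^2E+\sigma^4|I| .$$
On a subinterval of length $\tau\le h$, the increment of $w$ is $O(\tau)$. For $\tau>h$, incomplete steps contribute $O(h)$, and the three terms of $\dot w$ are bounded as follows.

- By (D.1), the first contributes at most $C\sigma\sqrt{\tau\bar\eta/\alpha}$.
- By (D.2), the second telescopes within each block. It contributes at most $C(\bar\eta+\tau/n)/\alpha\le C(h+\sigma^2\tau)$.
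- By (D.5), the third contributes at most $C\min\{\Gamma^2\tau,E+\sigma^2\tau\}\le C(\Gamma\sqrt{E\tau}+\sigma^2\tau)$.

Each bound is $O(\sqrt{h\tau})$. Thus we have an $(h,V)$-trajectory with a constant $V$. Take $\gamma=1/(20b)$. Since $|I|/h\le\sigma^{-4}\le U^{2b}$,
$$\Theta(I)\le CU^{1/10}\big(\bar\eta/\alpha+U^{-1/2}E+\sigma^4|I|\big).\tag{D.6}$$

*Step 5: most cycles have small oscillation.* After the first block, divide the epoch successively into intervals of oscillation exactly $U^{-1/2}$, with a possible remainder.

On each interval, every rise of the loss is $o(U^{-1/2})$. For intervals shorter than one, this follows from (D.4). For the others, it follows from Theorem 4.4 and (D.6), because $\bar\eta/\alpha\le U^{-2}$ and $\sigma^4|I|\le CU^{-4/5}$. The loss therefore falls by at least $U^{-1/2}/2$ across each complete interval.

Including the first block, the loss rises by at most $CU^{-1/2}$ between any two times of the epoch. Since $F$ is bounded below, $F(x(s))$ converges. There are then only $O(U^{1/2})$ complete intervals in the epoch. So all but $O(U^{1/2})$ of its $U$ cycles lie inside a single interval and have oscillation at most $U^{-1/2}$.

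The argument for (D.5) applies whenever the oscillation is below a small constant. Applied to unit intervals, it gives $g_t\to0$ outside the first blocks. Within a first block, $\|g_{t+1}-g_t\|\le C\eta_t(\|g_t\|+\delta_t)$ and $\sum\eta_t\delta_t\to0$. Gronwall's inequality extends the convergence to all iterations.

*Step 6: typical nodes.* Consider a cycle as in Step 5. Its nodes have length at least one and satisfy $\bar\eta/\alpha\le|I|/(n\alpha)\le\sigma^4|I|$. By (D.6), condition (4.5) holds with $\chi=CU^{-2/5}$ and $S_*=CU^{3/4-b}$. The cycle itself has slope at most $S_*$.

Apply Proposition 4.5 with $m=k-\lfloor\sqrt k\rfloor$ and $\iota=1/(8(2b-2))$. All but a vanishing fraction of the iterations lie in nodes $I$ with $|I|=U^{o(1)}$ and $S(I)\le U^{1/8}S_*$. On these nodes, (4.7) and smoothness give
$$\|g_t\|\le C(1+L|I|)\big(S(I)+S_*\big)\le U^{1-b}.$$
Finally, $t\asymp U^{3b+2}$ and $(b-1)/(3b+2)>1/3-1/b$. This proves the density-one rate. ∎

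## References

[ACD+23] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023.

[AP25] J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Math. Program.* 213, 2025.

[AZ18] Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

[BP21] J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.* 188, 2021.

[CM20] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

[CMO23] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

[CS26] E. Chzhen, S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.

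[DDJ26] T. Do, S. Dereich, A. Jentzen. On MUON optimization: From non-convergence to an error analysis with Polar Express and the Newton–Schulz polynomial from implementations. arXiv:2608.04607.

[DDKL20] D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20, 2020.

[FS18] C. Fefferman, P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geom. Funct. Anal.* 28, 2018.

[Jor24] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Technical note, 2024.

[Kur98] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48, 1998.

[LH17] I. Loshchilov, F. Hutter. SGDR: Stochastic gradient descent with warm restarts. *ICLR*, 2017.

[Loi98] T. L. Loi. Verdier and strict Thom stratifications in o-minimal structures. *Illinois J. Math.* 42, 1998.

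[LS25] L. Lai, M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.

[LSZ93] M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.* 47, 1993.

[LT26] P. Li, V. Y. F. Tan. Last-iterate stationarity of Muon with finitely many Newton–Schulz iterations. arXiv:2610.34158.

[Mos85] T. Mostowski. Lipschitz equisingularity. *Dissertationes Math.* 243, 1985.

[MS94] D. Marker, C. Steinhorn. Definable types in o-minimal theories. *J. Symbolic Logic* 59, 1994.

[NV16] N. Nguyen, G. Valette. Lipschitz stratifications in o-minimal structures. *Ann. Sci. Éc. Norm. Supér.* 49, 2016.

[PWY26] H. Peng, H. Wang, Y. Yu. Convergence of practical Muon with finite Newton–Schulz iterations and Nesterov momentum. arXiv:2609.39595.

[Tad15] V. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.* 125, 2015.

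[vdD98] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[VG26] P. Vernimmen, F. Glineur. Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization. arXiv:2609.05710.

[You36] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67, 1936.

[ZLJ+20] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.
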